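# Sharp Error Bounds for Recovering Compactly Supported Functions from Spectrogram Measurements with a Periodic Mask

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constants, how accurately a function supported in $[-a,a]$, $1\le a\le\pi$, can be recovered from its spectrogram at $d$ integer frequencies and a fixed number of shifts of a $2\pi$-periodic trigonometric polynomial mask. The mask and shifts must be nondegenerate, as in the work of Perlmutter, Sissouno, Viswanathan and Iwen, but we drop their Fourier decay condition on the function. For noiseless data, the minimax error on the unit ball of $H^k$ has order $d^{-k}$ if $a<\pi/2$, has order $d^{-k/2}$ if $a=\pi/2$, and does not tend to zero if $a>\pi/2$. Our bounds are uniform across this transition, allow bounded noise, and are attained by an explicit algorithm. For functions of full support that satisfy a Fourier decay condition with a window shorter than the recovered band, we improve the known rate $d^{-(k-3)/2}$ to $d^{-k}$ and find the optimal dependence on the noise.**

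***Index Terms*—phase retrieval, spectrogram inversion, periodic masks, critical sampling, minimax error.**

## I. Introduction

A sample $f:\mathbb R\to\mathbb C$, supported in $[-a,a]\subseteq[-\pi,\pi]$, is placed behind a periodic grating $m$, and its diffraction pattern is recorded at $L$ positions of the grating. The data are

$$Y_{\omega,\ell}=\left|\int_{-\pi}^{\pi}f(x)\,m\Big(x-\frac{2\pi\ell}{L}\Big)e^{-\mathrm ix\omega}dx\right|^2+\eta_{\omega,\ell},\tag{1}$$

where $\omega$ runs over $d$ consecutive integers and $\eta$ is real noise. Perlmutter, Sissouno, Viswanathan and Iwen [1] showed that, for trigonometric polynomial masks and noiseless data, a $C^k$ function with $k\ge4$ can be approximated up to a global phase with error $O(d^{-(k-3)/2})$. They require the Fourier coefficients of $f$ to satisfy a monotone decay condition, which excludes spectral gaps. We find the best possible error for the same measurements, both without such a condition and with it.

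### A. Notation

Let $\rho\ge2$ be even, let $\kappa\ge3$, and let $L=\rho+\kappa$. Let $d\ge L$ be odd. In (1) we take $0\le\ell<L$ and $\omega\in\Omega:=\{\omega\in\mathbb Z:|\omega|<d/2\}$. The mask is

$$m(x)=\sum_{|p|\le\rho/2}v_pe^{\mathrm ipx},\tag{2}$$

and $v_p:=0$ for $|p|>\rho/2$. We call $m$ *admissible* if, for $0\le j<\kappa$, the function

$$W_j(t):=\sum_p w_j(p)e^{-\mathrm ipt},\qquad w_j(p):=v_{p-j}\overline{v_p},$$

has no real zero. An example with five shifts is $m(x)=4e^{-\mathrm ix}+2+e^{\mathrm ix}$.

This covers every mask allowed in [1, Theorem 1]. There $L$ is odd and $\rho$ is even, so the requirement $\kappa\ge2$ forces $\kappa\ge3$. Moreover, the hypothesis $\mu>0$ of [1] gives $|W_j|\ge\mu$ on a dense set, and hence everywhere.

We write $u_n=\widehat f(n)=\frac1{2\pi}\int_{-\pi}^\pi f(x)e^{-\mathrm inx}dx$, and $\Pi_Mf$ for the Fourier sum over $|n|\le M$. The norm $\|\cdot\|$ is that of $L^2(-\pi,\pi)$, and

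$$\operatorname{dist}(f,g):=\min_\theta\|e^{\mathrm i\theta}f-g\|,\qquad \|f\|_{H^k}^2:=2\pi\sum_n(1+n^2)^k|u_n|^2 .$$

For real $k>0$, let $\mathcal H_a^k$ be the set of $f$ supported in $[-a,a]$ with $\|f\|_{H^k}\le1$. For integer $k$, it contains a nonzero multiple of every $C^k$ function on $\mathbb R$ with such support. We set $\operatorname{sinc}z=\sin z/z$, $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$.

Positive constants $C,c,c_0,\dots$ depend only on $m$ and $L$, and also on $k$ in estimates that involve $k$. They never depend on $f$, $a$, $d$ or the noise level.

### B. Main Results

Put $\Delta:=\pi/2-a$. For a noise level $0\le\epsilon\le1/e$, define

$$N_0:=\begin{cases}\Delta d,&\Delta\ge d^{-1/2},\\ \sqrt d,&|\Delta|<d^{-1/2},\\ 1/|\Delta|,&\Delta\le-d^{-1/2},\end{cases}\qquad N:=\min\{N_0,\log(1/\epsilon)\},$$

with $N=N_0$ when $\epsilon=0$. Note that $2/\pi\le N\le 2d$. Up to a constant, $N$ is the number of Fourier coefficients that can always be recovered.

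**Theorem 1.** *Let $m$ be admissible and $0<a\le\pi$. Let $f$ be supported in $[-a,a]$ with $\|f\|\le1$, and let $\|\eta\|_\infty\le\epsilon\le1/e$. Then the output $f_e$ of Algorithm 1 satisfies*

$$\operatorname{dist}(f,f_e)\le\|f-\Pi_{cN}f\|+Ce^{-cN}.$$

*In particular, $\operatorname{dist}(f,f_e)\le CN^{-k}$ for every $k>0$ and $f\in\mathcal H_a^k$.*

**Theorem 2.** *Let $m$ be any mask of the form (2), and let $1\le a\le\pi$, $k>0$ and $0\le\epsilon\le1/e$. There are $C^\infty$ functions $f_+,f_-\in\mathcal H_a^k$ with*

$$\operatorname{dist}(f_+,f_-)\ge cN^{-k}$$

*whose noiseless measurements differ by at most $\epsilon$, for every $\omega\in\Omega$ and every real shift of $m$. If $a>\pi/2$, there is also such a pair at distance at least $c(a-\pi/2)^k$ whose measurements agree for all $\omega\in\mathbb Z$ and all shifts.*

Thus, for admissible masks and $1\le a\le\pi$, the smallest worst-case error on $\mathcal H_a^k$ of any method is comparable to $N^{-k}$. Without noise, its order as $d\to\infty$ is as follows.

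| Support | $a<\pi/2$ | $a=\pi/2$ | $a>\pi/2$ |
|---|---|---|---|
| Minimax error | $(\pi/2-a)^{-k}d^{-k}$ | $d^{-k/2}$ | $(a-\pi/2)^k$ |

**Remark 1.** The threshold compares the sample with the period of the grating. Suppose $f$ is any $C^k$ function supported in $[-\pi,\pi]$, and use the grating $m(x/\lambda)$, the shifts $2\pi\lambda\ell/L$ and the frequencies $\omega/\lambda$. After rescaling, $a=\pi/\lambda$. The error is then $O(d^{-k})$ for $\lambda>2$ and $O(d^{-k/2})$ for $\lambda=2$.

For $a>\pi/2$, Theorem 2 shows that convergence requires a further hypothesis. Following [1], [2], say that $f$ has *$\beta$ Fourier decay* if $D_n:=\max_{|n'-n|<\beta/2}|u_{n'}|$ satisfies $D_n\ge D_{n'}$ whenever $|n|\le|n'|$.

**Theorem 3.** *Let $m$ be admissible and let $1\le\beta<\kappa$ be an integer. Let $f$ be supported in $[-\pi,\pi]$, with $\|f\|\le1$ and $\beta$ Fourier decay, and let $\|\eta\|_F\le\epsilon\le1$. For each integer $1\le M\le d/4$, the output of Algorithm 2 satisfies*

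$$\operatorname{dist}(f,f_e)\le\|f-\Pi_Mf\|+CM^{3/4}\big(\epsilon+e^{-cd}\big)^{1/2}.\tag{3}$$

*If also $f\in\mathcal H_\pi^k$, then $M=\lfloor\min\{d/4,\epsilon^{-2/(4k+3)}\}\rfloor$ gives*

$$\operatorname{dist}(f,f_e)\le C\big(d^{-k}+\epsilon^{2k/(4k+3)}\big).\tag{4}$$

*No method has a worst-case error of smaller order on this class.*

**Remark 2.** The decay condition in [1] is stated with $\beta=\kappa$, so ours is narrower by one. This cannot be avoided in general. For odd $\kappa$, the choice $\beta=\kappa$ admits sequences $u$ supported on $\kappa\mathbb Z$. For these, the band $(u_n\overline{u_{n'}})_{|n-n'|<\kappa}$, on which both our algorithm and that of [1] operate, contains no phase information.

### C. Related Work

The closest results are [1] and its sequel [2], both of which assume Fourier decay. For trigonometric polynomial masks and $k\ge5$, Theorem 1 in the arXiv version of [2] bounds the squared error by a multiple of $d^{-(k-9/2)}+d^3\|\eta\|_F$. With $M=\lfloor d/4\rfloor$, (3) gives $d^{-2k}+d^{3/2}\|\eta\|_F$. Our first two steps adapt the aliased Wigner deconvolution of [1], [3] and the greedy angular synchronization of [4].

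The value $a=\pi/2$ corresponds to sampling $\widehat f$ at twice its Nyquist rate. This rate is familiar from sign retrieval [5], [6] and from uniqueness theorems for spectrograms [7]. With infinitely many samples at this rate, one can interpolate the squared moduli and then propagate phases along a grid that avoids the zeros of the signal. Lai, Littmann and Weber [8] and Chen, Lu, Sun and Zhao [9] proceed in this way, and Bodmann and Hammen [10] use a quantitative version for polynomials. Pohl, Yang and Boche [11] propagate phases between overlapping blocks to recover generic compactly supported signals from infinitely many samples. We use the same general scheme, and do not regard uniqueness for $a\le\pi/2$ from all integer frequencies as new.

Our lower bounds rest on the known principle that separated components have independent phases [12]. Splitting a sampling set between two bandlimited functions appears in [6], and exponential instability for Gaussian windows is proved in [13].

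To our knowledge, the sharp rates for finitely many samples are new, in particular the law $N_0=\sqrt d$ at critical sampling. Its upper bound comes from Lemma 4, which shows that every long block of frequencies reveals one derivative of the lifted signal, whether or not the block contains a gap.

## II. Discretization

Inserting (2) into (1) gives

$$Y_{\omega,\ell}=4\pi^2\Big|\sum_pv_pe^{-2\pi\mathrm ip\ell/L}u_{\omega-p}\Big|^2+\eta_{\omega,\ell}.\tag{5}$$

Each measurement therefore involves only $\rho+1$ consecutive coefficients, all with indices in $[-d,d]$.

Let $\mathcal E_\sigma$ be the set of entire functions with $|G(z)|\le e^{\sigma|\operatorname{Im}z|}$, and write $G^*(z)=\overline{G(\bar z)}$. For $f$ supported in $[-a,a]$ with $\|f\|\le1$, set

$$F(z):=\frac1{2\pi}\int_{-a}^af(x)e^{-\mathrm izx}dx,\qquad A_j(z):=F(z+j)F^*(z).$$

Then $F\in\mathcal E_a$, $A_j\in\mathcal E_{2a}$, and $|F'|\le\pi$ on $\mathbb R$. At the integers, $F(n)=u_n$ and $A_j(n)=u_{n+j}\overline{u_n}$.

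To pass from samples to functions we use the kernel of Helms and Thomas [14],

$$\Phi_{\gamma,q}(z):=\operatorname{sinc}(\pi z)\operatorname{sinc}^q(\gamma z/q).$$

**Lemma 1.** *Let $0<\gamma\le\pi$, $G\in\mathcal E_{\pi-\gamma}$ and $z\in\mathbb C$, and let $q\ge2$ be an integer. Let the finite set $I\subset\mathbb Z$ contain every $n$ with $|n-\operatorname{Re}z|\le eq/\gamma$. If $|G_n-G(n)|\le\xi$ on $I$, then*

$$\Big|G(z)-\sum_{n\in I}G_n\Phi_{\gamma,q}(z-n)\Big|\le e^{2\pi|\operatorname{Im}z|}\big(e^{-q}+|I|\xi\big).$$

*Proof.* The function $w\mapsto G(w)\operatorname{sinc}^q(\gamma(z-w)/q)$ has exponential type at most $\pi$ and is square integrable on $\mathbb R$. Shannon's formula at $w=z$ gives $G(z)=\sum_nG(n)\Phi_{\gamma,q}(z-n)$.

We have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,1/|w|\}$, which bounds the contribution of the sample errors. With $R=eq/\gamma$, it also bounds the omitted terms by $e^{2\pi|\operatorname{Im}z|}$ times

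$$\sum_{|n-\operatorname{Re}z|>R}\frac{e^{-q}R^q}{\pi|n-\operatorname{Re}z|^{q+1}}\le\frac{2e^{-q}}{\pi}\Big(\frac1R+\frac1q\Big)\le e^{-q}.\qquad\square$$

## III. Wigner Deconvolution

Let $m$ be admissible. Each $1/W_j$ is analytic near the real axis, so $w_j$ has a convolution inverse $b_j$ with $|b_j(p)|\le Ce^{-c|p|}$. For $0\le j<\kappa$ and $|n|\le d/4$, define

$$Z_j(\omega):=\frac1{4\pi^2L}\sum_{\ell=0}^{L-1}Y_{\omega,\ell}e^{-2\pi\mathrm ij\ell/L},\qquad B_{n+j,n}:=\sum_{\omega\in\Omega}b_j(n-\omega)Z_j(\omega).\tag{6}$$

The diagonal entries are real, and we put $B_{n,n+j}:=\overline{B_{n+j,n}}$. Let $E$ be the array of errors $E_j(n):=B_{n+j,n}-A_j(n)$.

**Lemma 2.** *If $\|f\|\le1$, then $\|E\|_\infty\le C(\|\eta\|_\infty+e^{-cd})$ and $\|E\|_F\le C(\|\eta\|_F+e^{-cd})$.*

*Proof.* Expand the square in (5) as a sum over pairs $(p,p')$. Averaging over $\ell$ as in (6) keeps the pairs with $p'-p\equiv j\pmod L$. Since $|p'-p|\le\rho$ and $0\le j<L-\rho$, this means $p'=p+j$. Hence the noiseless part of $Z_j$ is $w_j*A_j$, a sequence bounded by $C$.

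We have $A_j=b_j*(w_j*A_j)$ on $\mathbb Z$. The terms of this convolution that (6) omits have $|n-\omega|\ge d/4$, so they contribute at most $Ce^{-cd}$ to each entry. Young's inequality bounds the contribution of the noise in both norms. $\square$

## IV. Angular Synchronization

Let $I\subseteq[-d/4,d/4]$ be an interval of integers. Join $n,n'\in I$ by an edge of weight $|B_{n,n'}|$ when $0<|n-n'|<\kappa$, and take a spanning tree of maximum weight. Choose unimodular numbers $\zeta_n$ with $\zeta_n\overline{\zeta_{n'}}=\operatorname{sgn}B_{n,n'}$ on the edges of the tree, and set

$$\widetilde u_n:=|B_{n,n}|^{1/2}\zeta_n,\qquad n\in I.\tag{7}$$

The amplitudes satisfy

$$\big||\widetilde u_n|-|u_n|\big|^2\le|E_0(n)|.\tag{8}$$

Let $\xi_I$ be the Frobenius norm of the part of $E$ with $n\in I$.

**Lemma 3.** *Fix $n_*\in I$ and put $\zeta=\zeta_{n_*}\overline{\operatorname{sgn}u_{n_*}}$. Suppose $n$ is joined to $n_*$ by a path in the graph on all of whose vertices $|u|\ge t>0$. Then*

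$$|\zeta_n-\zeta\operatorname{sgn}u_n|\le4|I|^{1/2}\xi_I/t^2 .$$

*Proof.* The claim is trivial if $t^2\le2\xi_I$. Otherwise every edge of the given path has weight greater than $t^2/2$. The same holds for the tree path from $n_*$ to $n$, since a lighter tree edge could be exchanged for an edge of the given path.

On an edge $(r,r')$ of the tree path we therefore have $u_r\overline{u_{r'}}\ne0$ and

$$|\operatorname{sgn}B_{r,r'}-\operatorname{sgn}(u_r\overline{u_{r'}})|\le\frac{2|B_{r,r'}-u_r\overline{u_{r'}}|}{|B_{r,r'}|}\le\frac4{t^2}|B_{r,r'}-u_r\overline{u_{r'}}|.$$

Sum over the fewer than $|I|$ edges of this path and apply the Cauchy–Schwarz inequality. $\square$

*Proof of the upper bounds in Theorem 3.* Take $I=[-M,M]\cap\mathbb Z$, and let $r$ be the largest integer below $\beta/2$. Then $2r+1<\kappa$. Since $D_0\ge D_n$ for all $n$, the maximum of $|u|$ on $I$ is attained at some $n_*$ with $|n_*|\le r$.

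Fix $n\in I$ with $u_n\neq0$. A run of $2r+1$ consecutive integers strictly between $n_*$ and $n$ has a center $n'$ with $|n'|\le|n|$. It therefore contains an index at which $|u|=D_{n'}\ge D_n\ge|u_n|$. So Lemma 3 applies with $t=|u_n|$. As the phase error is also at most $2$,

$$|u_n|^2|\zeta_n-\zeta\operatorname{sgn}u_n|^2\le8|I|^{1/2}\xi_I .$$

Together with (8), this gives $\sum_{n\in I}|\widetilde u_n-\zeta u_n|^2\le CM^{3/2}\xi_I$. Lemma 2 and Parseval's identity yield (3). Finally, (4) follows from $\|f-\Pi_Mf\|\le M^{-k}\|f\|_{H^k}$. $\square$

## V. Interpolation of the Lifted Signal

In this section and the next we assume the hypotheses of Theorem 1. We also assume that $N$ exceeds a sufficiently large constant, and all estimates are asserted only for such $N$. Since $\epsilon\le e^{-N}$ and $d\ge N/2$, Lemma 2 gives

$$\|E\|_\infty\le\xi:=e^{-c_0N}.$$

We will approximate $A_0$ and $A_1$ in a complex disc. When $a\ge\pi/2$, the integers do not oversample these functions, so Lemma 1 does not apply to them. The next lemma supplies additional information.

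**Lemma 4.** *Suppose $a\le3\pi/4$, and let $h=\lfloor N/100\rfloor$. Let $I\subseteq[-d/4,d/4]$ consist of $2h+1$ consecutive integers. From $B$ one can compute a point $t\in I$ and approximations of $A_0'(t)$ and $A_1'(t)$ with error at most $e^{-c_1N}$.*

*Proof.* Put $\tau=\xi^{1/3}$. Call $n$ *weak* if $|B_{n,n}|\le2\tau^2$, and *strong* otherwise. Then $|u_n|\le2\tau$ at weak indices and $|u_n|\ge\tau$ at strong ones.

Suppose first that $I$ contains two consecutive weak indices $t,t+1$. For $j=0,1$,

$$|A_j'(t)|=\big|F'(t+j)\overline{F(t)}+F(t+j)\overline{F'(t)}\big|\le4\pi\tau,$$

and we return the approximation $0$.

Otherwise, successive strong indices in $I$ differ by at most $2<\kappa$. Compute (7) on $I$, and apply Lemma 3 with a strong index $n_*$, the threshold $\tau$, and $\xi_I\le Ch^{1/2}\xi$. Together with (8), this gives $|\widetilde u_n-\zeta u_n|\le Ch\tau$ at the strong indices. The same bound holds at the weak indices, where both terms are at most $2\tau$.

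Let $t$ be the center of $I$, let $q=\lfloor h/4\rfloor$, and set

$$\widetilde F(z)=\sum_{n\in I}\widetilde u_n\Phi_{\pi/4,q}(z-n).$$

We have $\zeta F\in\mathcal E_{3\pi/4}$ and $4eq/\pi\le h-2$. Lemma 1 therefore gives

$$|\widetilde F(z)-\zeta F(z)|\le C(e^{-h/4}+h^2\tau)\qquad\text{for }|z-t|\le2.$$

The unknown factor $\zeta$ cancels in $\widetilde F(z+j)\widetilde F^*(z)$. This product thus approximates $A_j$ on $|z-t|\le1$ with error $Ce^{-cN}$. We return its derivative at $t$, and Cauchy's estimate completes the proof. $\square$

We may assume that $c_1\le\min\{1,c_0/2\}$.

**Lemma 5.** *There is a constant $c_2>0$ such that, with $T=c_2N$, one can compute from $B$ functions $\widetilde A_0,\widetilde A_1$ satisfying*

$$|\widetilde A_j(z)-A_j(z)|\le e^{-T}\qquad\text{for }|z|\le T.\tag{9}$$

*Proof.* *Case 1: $N>\sqrt d$.* The definition of $N_0$ gives $\Delta\ge N/d$. Hence $A_j\in\mathcal E_{\pi-\gamma}$ with $\gamma=N/d$. Take $q=\lfloor N/24\rfloor$, so that $eq/\gamma\le d/8$, and set

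$$\widetilde A_j(z)=\sum_{|n|\le d/4}B_{n+j,n}\Phi_{\gamma,q}(z-n).\tag{10}$$

For $|z|\le T\le d/8$, Lemma 1 bounds the error by $e^{2\pi T}(e^{-q}+N^2\xi)$. This proves (9) if $c_2$ is small.

*Case 2: $N\le\sqrt d$.* Now the definition of $N_0$ gives $a\le\pi/2+1/N\le3\pi/4$. Put

$$h=\lfloor N/100\rfloor,\qquad K=\lfloor c_1N/8\rfloor,\qquad R=25Kh .$$

Then $R\le N^2/4\le d/4$. Apply Lemma 4 to the intervals $|n-4rh|\le h$ for $r=1,\dots,K$. This produces integers $t_r$ with $|t_r|\le5Kh$ and $|t_r-t_{r'}|\ge2h|r-r'|$.

For $j=0,1$, the function

$$Q(z):=\frac{\pi A_j(z)}{\sin\pi z}-\sum_{|n|\le R}\frac{(-1)^nA_j(n)}{z-n}$$

is holomorphic in $|z|<R+1$. At the nodes,

$$Q(t_r)=(-1)^{t_r}A_j'(t_r)-\sum_{|n|\le R,\ n\ne t_r}\frac{(-1)^nA_j(n)}{t_r-n}.\tag{11}$$

Substituting $B_{n+j,n}$ and the derivatives from Lemma 4 into (11) gives $Q(t_r)$ with error at most $2e^{-c_1N}$. Let $\widetilde Q$ be the polynomial of degree less than $K$ that takes these computed values. Let $Q_K$ be the one that takes the exact values.

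On the circle $|w|=R+\frac12$, which stays at distance at least $\frac12$ from $\mathbb Z$, we have $|\sin\pi w|\ge ce^{\pi|\operatorname{Im}w|}$. Since $2a\le\pi+2/N$ and $2R/N\le K/2$, it follows that $|Q(w)|\le CN^2e^{K/2}$ on this circle. For $|z|\le5Kh$, Hermite's remainder formula reads

$$Q(z)-Q_K(z)=\frac1{2\pi\mathrm i}\oint_{|w|=R+1/2}\frac{Q(w)}{w-z}\prod_{r=1}^K\frac{z-t_r}{w-t_r}\,dw.$$

Every factor in the product has modulus at most $1/2$. Thus

$$|Q(z)-Q_K(z)|\le CN^2e^{K/2}2^{-K}\le CN^2e^{-K/6}.$$

For the same $z$, the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{r=1}^K\frac{(10Kh)^{K-1}}{(2h)^{K-1}(r-1)!\,(K-r)!}=\frac{(10K)^{K-1}}{(K-1)!}\le e^{4K}.$$

Hence $|Q_K(z)-\widetilde Q(z)|\le2e^{4K-c_1N}\le2e^{-c_1N/2}$. Finally, define

$$\widetilde A_j(z)=\frac{\sin\pi z}{\pi}\Big(\widetilde Q(z)+\sum_{|n|\le R}\frac{(-1)^nB_{n+j,n}}{z-n}\Big).\tag{12}$$

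For $|z|\le T\le5Kh$, its error is at most $Ce^{\pi T}\big(N^2e^{-K/6}+e^{-c_1N/2}+N^2\xi\big)$. This proves (9) if $c_2$ is small. $\square$

The square root arises in Case 2. We use about $N$ blocks of length about $N$, and they must fit among the $d$ measured frequencies.

## VI. Phase Propagation

Since $N$ is large, we have $a\le3\pi/4$ in both cases above. We recover $F$ from the identity $F(z+1)/F(z)=A_1(z)/A_0(z)$, working on a horizontal line where $A_0$ is not too small. The following lemma is a discrete form of Cartan's minimum modulus argument [15].

**Lemma 6.** *Let $M$ be a sufficiently large integer, and suppose that $|u_{n_*}|\ge e^{-M}$ for some $|n_*|\le M$. Then there is $y\in\{0,\frac1M,\frac2M,\dots,M\}$ such that*

$$|A_0(n+\mathrm iy)|\ge e^{-CM}\qquad\text{for all }|n|\le43M.$$

*Proof.* Let $U$ be the open disc with center $n_*$ and radius $100M$. All the points in question lie in the concentric disc of half that radius. We have $A_0\in\mathcal E_{2\pi}$ and $|A_0(n_*)|\ge e^{-2M}$. By Jensen's formula on the disc of radius $200M$, the zeros $\alpha_1,\dots,\alpha_\nu$ of $A_0$ in $U$ number $\nu\le CM$.

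Let $\mathcal B$ be the Blaschke product of $U$ with these zeros. The quotient $A_0/\mathcal B$ has no zeros in $U$, is bounded there by $e^{200\pi M}$, and has modulus at least $e^{-2M}$ at $n_*$. Harnack's inequality, applied to $200\pi M-\log|A_0/\mathcal B|$, gives $|A_0/\mathcal B|\ge e^{-CM}$ on the smaller disc. This settles the case $\nu=0$.

For $\nu\ge1$, we have

$$|\mathcal B(n+\mathrm iy)|\ge\frac{|p(y)|}{(200M)^\nu},\qquad p(y):=\prod_{r=1}^\nu(y-\operatorname{Im}\alpha_r).$$

Put $\sigma=\lfloor M^2/\nu\rfloor/M\ge M/(2\nu)$. The points $0,\sigma,\dots,\nu\sigma$ belong to our grid, and the $\nu$-th difference of $p$ with step $\sigma$ equals $\nu!\,\sigma^\nu$. At one of these points, therefore,

$$|p(y)|\ge\nu!\,(\sigma/2)^\nu\ge(M/4e)^\nu .$$

For this $y$, we get $|\mathcal B(n+\mathrm iy)|\ge(800e)^{-\nu}\ge e^{-CM}$ for every $|n|\le43M$. $\square$

Let $M=\lfloor c_3T\rfloor$, where $c_3$ is a small constant. Choose $y$ in the grid of Lemma 6 to maximize $\min_{|n|\le43M}|\widetilde A_0(n+\mathrm iy)|$, and write $z_n=n+\mathrm iy$. Define

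$$p_0=1,\qquad\frac{p_{n+1}}{p_n}=\frac{\widetilde A_1(z_n)}{\widetilde A_0(z_n)}\quad(-43M\le n<43M).\tag{13}$$

For $|n|\le M$, set

$$x_n=\sum_{|n'|\le43M}p_{n'}\Phi_{\pi/4,12M}(n-\mathrm iy-n'),\qquad\widetilde u_n=\frac{\sqrt S\,x_n}{\|x\|_2},\tag{14}$$

where $S=\big|\sum_{|n|\le M}\widetilde A_0(n)\big|$. If a division by zero occurs, set $\widetilde u=0$.

*Proof of Theorem 1.* For $N$ below a fixed constant, the algorithm returns $0$, and the bound holds by enlarging $C$. Otherwise, write $u=(u_n)_{|n|\le M}$. We claim that

$$\min_\theta\|e^{\mathrm i\theta}u-\widetilde u\|_2\le C\sqrt M\,e^{-M}.\tag{15}$$

By (9), $|\sqrt S-\|u\|_2|^2\le(2M+1)e^{-T}$. If $\|u\|_\infty<e^{-M}$, then both vectors have norm at most $C\sqrt Me^{-M}$, and (15) follows.

Suppose instead that $\|u\|_\infty\ge e^{-M}$. For small $c_3$, Lemma 6 and (9) show that the selected line satisfies $|A_0(z_n)|\ge e^{-CM}$ for $|n|\le43M$. The two factors $F(z_n)$ and $F^*(z_n)$ of $A_0(z_n)$ have modulus at most $e^{\pi M}$, so each has modulus at least $e^{-CM}$. It follows that $|A_1(z_n)|\ge e^{-CM}$ for $-43M\le n<43M$.

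Each ratio in (13) thus equals $F(z_{n+1})/F(z_n)$ up to a relative error of $e^{CM-T}$. Multiplying at most $43M$ ratios or their reciprocals, and enlarging $C$, we obtain

$$|F(z_0)p_n-F(z_n)|\le e^{CM-T},\qquad|n|\le43M.$$

Here $C$ does not depend on $c_3$.

Now apply Lemma 1 to $G(w)=e^{-\pi M}F(w+\mathrm iy)\in\mathcal E_{3\pi/4}$ at the points $n-\mathrm iy$, $|n|\le M$. This is allowed because $48e/\pi<42$. For small $c_3$ it gives

$$|F(z_0)x_n-u_n|\le e^{3\pi M}\big(e^{-12M}+87Me^{CM-T}\big)\le e^{-2M}.$$

In particular, $x\neq0$. Rescaling the vector $F(z_0)x$ to have norm $\|u\|_2$ at most doubles its distance from $u$. Rescaling it further to norm $\sqrt S$ produces $\operatorname{sgn}F(z_0)\,\widetilde u$ and adds $|\sqrt S-\|u\|_2|$ to the distance. This proves (15).

Since $M\ge cN$, Parseval's identity gives the first assertion of the theorem. The second follows from $\|f-\Pi_{cN}f\|\le(cN)^{-k}\|f\|_{H^k}$. $\square$

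---

**Algorithm 1** Recovery without a decay condition

**Inputs:** $Y$, an admissible mask, $a$ and $\epsilon$.

**Steps**

1. If $N$ is below the constant required in Sections V and VI, return $0$.
2. Compute $B$ by (6).
3. If $N>\sqrt d$, define $\widetilde A_0,\widetilde A_1$ by (10). Otherwise, compute derivatives as in Lemma 4 and use (11) and (12).
4. Choose $y$ and compute $\widetilde u$ by (13) and (14).

**Output:** $f_e(x)=\sum_{|n|\le M}\widetilde u_ne^{\mathrm inx}$.

---

**Algorithm 2** Recovery under Fourier decay

**Inputs:** $Y$, an admissible mask, and $M\le d/4$.

**Steps**

1. Compute $B$ by (6).
2. Compute $\widetilde u$ by (7) on $[-M,M]\cap\mathbb Z$.

**Output:** $f_e(x)=\sum_{|n|\le M}\widetilde u_ne^{\mathrm inx}$.

---

Once the filters $b_j$ are tabulated, both algorithms use polynomially many (in $d$) arithmetic operations and evaluations of elementary functions. The analysis assumes exact arithmetic.

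## VII. Lower Bounds

The main construction needs a function that has the zeros of $\operatorname{sinc}(\pi v)$ on a finite range but has slightly smaller exponential type.

**Lemma 7.** *Let $J\ge1$ be an integer and let $0\le\gamma\le1/(100J)$. There is an entire function $s$ of exponential type at most $\pi-\gamma$ that vanishes at the integers $0<|n|\le J$ and satisfies, for real $v$,*

$$|s(v)|\le\frac1{2|v|}\quad(v\neq0),\qquad|s(v)|\ge\frac12\quad\big(|v|\le\tfrac12\big).$$

*For $\gamma=0$ one may take $s(v)=\operatorname{sinc}(\pi v)$.*

*Proof.* Let $V$ be the de la Vallée Poussin kernel, which has degree less than $2J$ and satisfies

$$\widehat V(n)=1\ \ (|n|\le J),\qquad\|V\|_\infty=3J,\qquad\frac1{2\pi}\|V\|_{L^1}\le3.$$

Put $X=\{x:\pi-\gamma<|x|\le\pi\}$ and $\mathcal Tg(x)=\frac1{2\pi}\int_XV(x-t)g(t)\,dt$. On bounded functions, $\mathcal T$ has norm at most $3J\gamma/\pi\le1/100$. So the equation $\chi=1+\mathcal T\chi$ has a solution with $\|\chi-1\|_\infty\le1/99$. This solution is a trigonometric polynomial of degree less than $2J$, and Bernstein's inequality gives

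$$\|\chi'\|_{L^1}\le2J\|\mathcal T\chi\|_{L^1}\le12J\gamma\|\chi\|_\infty\le1 .$$

Define

$$s(v)=\frac1{2\pi}\int_{-\pi+\gamma}^{\pi-\gamma}\chi(x)e^{-\mathrm ivx}dx .$$

We have $\chi-\chi\mathbf 1_X=1+\mathcal T\chi-\chi\mathbf 1_X$, and the last two terms have the same Fourier coefficients for $|n|\le J$. This gives the required zeros. Integration by parts yields

$$|s(v)|\le\frac{2\|\chi\|_\infty+1}{2\pi|v|}\le\frac1{2|v|}.$$

Finally, $|s(v)-\operatorname{sinc}(\pi v)|\le1/99+\gamma/\pi\le1/50$, while $\operatorname{sinc}(\pi v)\ge2/\pi$ for $|v|\le1/2$. $\square$

Fix a smooth, even probability density supported in $[-1,1]$, and let $\psi(z)$ be its integral against $e^{-\mathrm izx}$. Then $\psi$ has exponential type at most $1$ and decays rapidly on $\mathbb R$. Also $|\psi|\le\psi(0)=1$ on $\mathbb R$, and $\psi\ge1/2$ on $[-1,1]$.

By the Paley–Wiener theorem, an entire function of type at most $a$ that decays rapidly on $\mathbb R$ is the transform $F$ of a $C^\infty$ function supported in $[-a,a]$.

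*Proof of Theorem 2.* We use the following observation twice. Suppose $g_1,g_2$ are supported in $[-a,a]$, with

$$\|g_r\|=1,\qquad\|g_r\|_{H^k}\le CP^k\qquad(r=1,2)\tag{16}$$

for some $P\ge1$. Multiply $g_2$ by a unimodular constant so that $\langle g_1,g_2\rangle$ is real. Then $g_1+g_2$ and $g_1-g_2$ are orthogonal, and their squared norms sum to $4$. For small $c$, the functions

$$f_\pm=cP^{-k}(g_1\pm g_2)\tag{17}$$

therefore belong to $\mathcal H_a^k$, and $\operatorname{dist}(f_+,f_-)=2cP^{-k}$.

It suffices to find a pair at distance $cN_0^{-k}$ with identical data, and, for $\epsilon>0$, a pair at distance $c(\log(1/\epsilon))^{-k}$ with data differing by at most $\epsilon$. Note that (5) holds for every real shift, with other unimodular factors.

*Step 1: identical data when $\Delta>10^{-3}$.* Take $2d+2$ disjointly supported translates, inside $[-1,1]$, of a smooth bump dilated to width $1/(d+1)$. Their span contains a function $g\ne0$ with $\widehat g(n)=0$ for $|n|\le d$.

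Disjointness of the supports gives $\|g\|_{H^k}\le Cd^k\|g\|$ for integer $k$, and Hölder's inequality extends this to all $k>0$. The functions $g/\|g\|_{H^k}$ and $0$ have the same data. Their distance is at least $cd^{-k}\ge cN_0^{-k}$, because $N_0\ge\Delta d$.

*Step 2: identical data when $\Delta\le10^{-3}$.* Let $b=\pi\rho+1$, let $C_0$ be a large constant depending on $\rho$, and put

$$P=\lceil C_0N_0\rceil,\qquad J=\lceil d/P\rceil+2,\qquad\gamma=2\max\{0,\Delta+b/P\}.$$

We may assume $P\ge6\rho$. If $\Delta\le-d^{-1/2}$, then $\gamma=0$ provided $C_0\ge b$. Otherwise $N_0\ge\max\{\sqrt d,\Delta d\}$, and

$$\gamma J\le\gamma\Big(\frac dP+3\Big)\le\frac2{C_0}+\frac{2b}{C_0^2}+\frac6{1000}+\frac{6b}{C_0}\le\frac1{100}.$$

So Lemma 7 applies. Set $\varphi(w)=(1-w/5)s(w/2)$. This function is bounded on $\mathbb R$, and for real $w$,

$$|\varphi(w)|\ge\tfrac25\quad(|w|\le1),\qquad|\varphi(w)|\le\tfrac25\quad(|w|\ge5).\tag{18}$$

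With $H(z)=\prod_{j=0}^{\rho-1}\sin(\pi(z-j)/P)$, define

$$F_1(z)=\psi\Big(\frac zP\Big)H(z)\prod_{j=0}^{P-1}\varphi\Big(\frac{z-j}P\Big),$$

$$F_2(z)=\psi\Big(\frac zP-5\Big)H(z)\prod_{j=0}^{P-1}\varphi\Big(5-\frac{z-j}P\Big).$$

Both decay rapidly on $\mathbb R$ and have type at most $(\pi-\gamma)/2+b/P\le a$. They are thus the transforms of smooth functions $f_1,f_2$ supported in $[-a,a]$.

We first show that no measurement involves both functions. Divide $\mathbb Z$ into blocks $\{rP,\dots,rP+P-1\}$. A block that meets $[-d,d]$ has $|r|\le J-2$, and hence $|5-r|\le2J$. For such $r$:

- $\varphi(r)=0$ if $r=5$ or if $r$ is even and nonzero;
- $\varphi(5-r)=0$ if $r=0$ or if $r$ is odd and different from $5$.

So one of $F_1,F_2$ vanishes on the whole block. Because of the factor $H$, both vanish at the first $\rho$ points of every block. Consequently, if $F_1(n)\neq0$ and $F_2(n')\ne0$ with $|n|,|n'|\le d$, then $|n-n'|>\rho$. By (5), the measurements of a linear combination of $f_1$ and $f_2$ do not change when the sign of one coefficient is reversed.

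Next we bound the Sobolev norms. For integers $n\in[P/3,2P/3]$, each sine in $H(n)$ is at least $1/2$, so (18) gives $|F_1(n)|\ge2^{-\rho-1}(2/5)^P$. Hence

$$\|f_1\|^2\ge cP(2/5)^{2P}.$$

For $|n|\ge6P$, (18) gives $|F_1(n)|\le(2/5)^P|\psi(n/P)|$. Hence

$$\sum_{|n|\ge6P}(1+n^2)^k|F_1(n)|^2\le CP^{2k+1}(2/5)^{2P}\le CP^{2k}\|f_1\|^2 .$$

The frequencies $|n|<6P$ also contribute at most $CP^{2k}\|f_1\|^2$. Since (18) is symmetric in $w$, the same estimates hold for $F_2(z+5P)$, and a frequency shift by $5P$ only changes the constant.

Thus $g_r=f_r/\|f_r\|$ satisfy (16). Since $P\le CN_0$, (17) is the required pair.

If $a>\pi/2$, we may instead take $P=\lceil C_0/|\Delta|\rceil$ and $\gamma=0$. Then $s(v)=\operatorname{sinc}(\pi v)$, and the separation holds on every block. This proves the last assertion of the theorem.

*Step 3: nearly identical data.* Choose an integer $r$ such that $|\psi(w)|\le1/e$ for real $|w|\ge r$. For an integer $P\ge1$, put

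$$F_1(z)=\psi(z/P)^P,\qquad F_2(z)=F_1(z-2rP-\rho).$$

These are the transforms of smooth functions $f_1,f_2$ supported in $[-1,1]$. We have $\|f_1\|=\|f_2\|\ge1$, because $F_1(0)=1$. Also

$$|F_1(n)|\le e^{1-P}|\psi(n/P)|\qquad\text{for }|n|\ge rP.$$

Splitting the Sobolev sum at $|n|=rP$ shows that the normalized functions satisfy (16).

On any $\rho+1$ consecutive integers, one of $F_1,F_2$ is bounded by $e^{-P}$ and the other by $1$. By (5), the measurements of the pair (17) differ by at most $Ce^{-P}$. Taking $P=\lceil\log(C/\epsilon)\rceil$ finishes the proof. $\square$

*Proof of the lower bound in Theorem 3.* For an integer $P\ge1$, let $u_n=\alpha\mathbf 1_{|n|\le P}$ with $\alpha=cP^{-k-1/2}$. Every sequence with these moduli defines a function in $\mathcal H_\pi^k$ with $\beta$ Fourier decay.

First take $P=2d$ and reverse the sign of $u_n$ for $|n|>d$. This leaves the data unchanged and gives a function at distance at least $cd^{-k}$.

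Next, for $\epsilon>0$, let $u_n'=u_ne^{2\pi\mathrm in/(2P+1)}$. This sequence is orthogonal to $u$, so the two functions are at distance at least $cP^{-k}$. For $|n-n'|\le\rho$,

$$|u_n\overline{u_{n'}}-u'_n\overline{u'_{n'}}|\le C\alpha^2/P,$$

and at most $CP$ measurements are nonzero. The two data matrices therefore differ by at most $CP^{-2k-3/2}$ in Frobenius norm. This is at most $\epsilon$ for $P=\lceil C\epsilon^{-2/(4k+3)}\rceil$.

In each case, one data matrix is consistent with both functions. Any method must err by at least half their distance on one of them. $\square$

## VIII. Future Work

Our upper bounds are existence statements as far as constants are concerned: we have not optimized them or tested the algorithms numerically. It would be useful to know how they depend on the degree of the mask. Lemma 4 uses $\kappa\ge3$ to pass over isolated small coefficients, and the critical rate with fewer shifts remains open. We also do not treat masks for which some $W_j$ has a real zero. Finally, for functions of two variables, gaps can separate the frequency lattice in many more ways, and the critical exponent may be different.
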